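# The Value of the Covariance Operator in Testing Regression Models with Two to Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Fisher discriminant tests weight residual moments by an estimated covariance operator. This paper determines what such weighting can achieve when the errors are restricted only by a known bound on their unconditional $q$-th moment, $2\le q\le4$. For uniform covariates, Hölder alternatives and $L^2$ separation, we find the minimax rate for testing a given regression function, for every smoothness $s$ and dimension $d$. All rates are up to logarithmic factors. For $q=2$ and $2s\le d\le6s$, the rate is $n^{-3s/(6s+2d)}$. In that case a known conditional second moment would restore Ingster's rate $n^{-2s/(4s+d)}$, while quadratic tests weighted by the covariates alone cannot make both errors small below $n^{-s/(2s+d)}$. We also find dimension-free minimax rates for Gaussian and similar kernels under arbitrary covariate distributions. Winsorized Fisher statistics attain the optimal rates, and their guarantees survive root-$n$ estimation of the model on an independent sample.

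**Keywords:** Specification Testing, KFDA, Heteroskedasticity, Heavy Tails, Minimax Rates

**JEL Classification:** C12, C14, C52

## 1. Introduction

Integrated conditional moment (ICM) tests (Bierens, 1982) and local smoothing tests (Zheng, 1996) are quadratic forms in the residuals, with weights determined by the covariates. Li and Song (n.d.) propose letting the squared residuals enter the weights too, through the covariance operator $\Sigma$ of kernel Fisher discriminant analysis (KFDA). Their aim is power against high-frequency deviations, including when there are many covariates.

Existing minimax theory cannot say whether this improves detection rates. With four moments and a regular design, local smoothing already attains the optimal rate $n^{-2s/(4s+d)}$ against sufficiently smooth alternatives (Guerre & Lavergne, 2002). The covariance operator, however, exists as soon as the variance is finite. We study the range from two to four moments, leaving the conditional variance otherwise unrestricted. The order $q$ and the moment bound are known, the lower bounds concern a fully specified null, and rates are stated up to logarithms.

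**New minimax rates for the classical problem.** For uniform covariates and Hölder alternatives separated in $L^2$, we determine the rate for all $s$, $d$ and $q\in[2,4]$. When $q<4$, Ingster's exponent is attainable if and only if
$$\frac8q-2\le\frac ds\le\frac{6(q-2)}{q-1}.\tag{1}$$

**Unknown heteroskedasticity can cost a power of $n$.** In the same problem with $d\ge4s$, two moments suffice for Ingster's rate if $\Sigma$ is known. If it is unknown, four moments are necessary, whatever the test.

**Fisher weighting can gain a power of $n$.** In the same problem, let $q<4$ and $d(q-2)\le2qs$. At small error levels, every quadratic test weighted by the covariates alone is then polynomially suboptimal, even if it is studentized or bootstrapped with symmetric multipliers. A Winsorized and clipped Fisher statistic is optimal.

**A dimension-free limit to regularization.** For every bounded kernel and covariate distribution, a Winsorized KFDA test detects a deviation of size $\sqrt{R/n}+Rn^{1/q-1}$, provided it is revealed by a bounded function of RKHS norm $R$. For Gaussian and similar kernels on $\mathbb R^d$, no test does better over all covariate distributions. The second term is the price of not knowing $\Sigma$.

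Section 2 defines the testing problems, and Section 3 constructs the statistics. Section 4 states the rates, Section 5 relates them to earlier work, and Section 6 concludes. Proofs are in the appendices.

## 2. Covariance Operator and Separation Rates

### 2.1. Mean Element and Covariance Operator

We observe $n$ independent copies of $(X,Y)$. Until Section 3.4 the null regression function $\mathcal M_{\theta_0}$ is given, so $\varepsilon=Y-\mathcal M_{\theta_0}(X)$ is observed. Put $m(x)=\mathbb E(\varepsilon\mid X=x)$. The null hypothesis is $m=0$.

> **Assumption 1.** $\mathbb E|\varepsilon|^q\le1$ for a known $q\in[2,4]$, under both hypotheses.

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. The mean element and the uncentered covariance operator are
$$\mu=\mathbb E\{\varepsilon k(X,\cdot)\},\qquad\Sigma=\mathbb E\{\varepsilon^2k(X,\cdot)\otimes k(X,\cdot)\}.$$
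We say that $\Sigma$ is *known* if a test may use the true law of $X$ and the true function $\mathbb E(\varepsilon^2\mid X=\cdot)$.

### 2.2. Two Testing Problems

In the **Hölder problem**, $X$ is uniform on $[0,1]^d$ under both hypotheses. Under the alternative, $\|m\|_2\ge\rho$ and $m$ lies in the unit Hölder ball of order $s>0$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by one, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one.

In the **kernel problem**, the law of $X$ is arbitrary. For a given $R\ge1$, the alternative is
$$\Delta_R:=\sup\{\mathbb E[\varepsilon f(X)]:\ \|f\|_\infty\le1,\ \|f\|_{\mathcal H}\le R\}\ge\rho.$$
This quantifies the classification view of Li and Song. It measures how well a bounded discriminant separates the responses from the model values. A larger $R$ admits discriminants of higher frequency.

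### 2.3. Three Separation Rates

Fix $\alpha\in(0,1/4]$. In either problem, let $\rho_n^*$ be the infimum of those $\rho$ for which some test has both worst-case error probabilities at most $\alpha$. Define $\rho_n^\Sigma$ in the same way when $\Sigma$ is known.

Define $\rho_n^Q$ by allowing only tests that reject when
$$\sum_{i,j}w_{ij}\varepsilon_i\varepsilon_j>\hat c.\tag{2}$$
Here the weights may depend on all the covariates and on independent randomization. The critical value may depend on these and on $|\varepsilon_1|,\dots,|\varepsilon_n|$.

Throughout, $L=\lceil\log n\rceil$ and $N=\lfloor n/3\rfloor$. The sets $I_1,I_2,I_3$ are disjoint subsamples of size $N$. Positive constants $c,C$ may change from line to line.

## 3. The Winsorized KFDA Test Statistics

### 3.1. Structure of the Statistic

Take $\gamma=R^{-2}$ and $\omega_i=\min(1+\varepsilon_i^2,N\gamma)$. Define
$$\hat\mu_r=\frac1N\sum_{i\in I_r}\varepsilon_ik(X_i,\cdot),\qquad\hat\Sigma=\frac1N\sum_{i\in I_3}\omega_i\,k(X_i,\cdot)\otimes k(X_i,\cdot),$$
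$$\hat T=N\langle\hat\mu_1,(\hat\Sigma+\gamma I)^{-1}\hat\mu_2\rangle_{\mathcal H}.$$
The cap on $\omega_i$ limits the influence of any single residual on the weights.

**Theorem 1 (Finite-Sample Guarantee).** Under Assumption 1, fix $K\ge0$. There are constants $C_1,C_2$, depending only on $\alpha$ and $K$, such that the following holds for every $n\ge3$, $R\ge1$, kernel as in Section 2.1, and law of $X$. The test that rejects when
$$\hat T>C_1(R+R^2N^{2/q-1})$$
rejects with probability at most $\alpha$ if $\mathbb Em(X)^2\le K^2/n$. It rejects with probability at least $1-\alpha$ if
$$\Delta_R\ge C_2\big(\sqrt{R/n}+Rn^{1/q-1}\big).$$

*Proof:* See Section A.1. □

### 3.2. Computation of the Statistic

Let $\boldsymbol K_{rr'}$ be the Gram matrix between subsamples $I_r$ and $I_{r'}$, let $\boldsymbol\varepsilon_r$ be the residual vector of $I_r$, and let $\boldsymbol\Omega=\operatorname{diag}(\omega_i)_{i\in I_3}$. The Woodbury identity gives
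$$\hat T=\frac1{N\gamma}\boldsymbol\varepsilon_1^\top\big\{\boldsymbol K_{12}-\boldsymbol K_{13}(\boldsymbol K_{33}+N\gamma\boldsymbol\Omega^{-1})^{-1}\boldsymbol K_{32}\big\}\boldsymbol\varepsilon_2.$$

### 3.3. A Multiscale Version for Hölder Alternatives

Let $\mathcal V_l$ consist of the functions that are polynomials of degree below $\lceil s\rceil$ on each of the $J=2^{ld}$ dyadic cubes of side $2^{-l}$. Set $\mathcal V_{-1}=\{0\}$.

The space $\mathcal V_l\ominus\mathcal V_{l-1}$ has an orthonormal basis $\{\psi_j\}$ obtained by translating and rescaling finitely many functions (Alpert, 1993). Each $\psi_j$ is supported on a cube of volume at most $2^d/J$, and the supports have bounded overlap. Put $e_j=\psi_j/\sqrt{C_0J}$, with $C_0\ge1$ chosen so that $\sum_je_j^2\le1$.

For $\lambda,\tau>0$, let
$$S_j=\sum_{i\in I_1}\varepsilon_ie_j(X_i),\qquad S_j'=\sum_{i\in I_2}\varepsilon_ie_j(X_i),\qquad\hat M_j=\sum_{i\in I_3}\min\Big(\frac{\varepsilon_i^2}\lambda,1\Big)e_j(X_i)^2.$$
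The weight $W_j=(1+\hat M_j)^{-1}$ is a diagonal Winsorized Fisher weight. Let $F_j$ be $W_jS_j'$ clipped to $[-L^2\tau,L^2\tau]$. With $\eta=\min(1,N/J)$, define
$$\hat U=\sum_jS_jF_j,\qquad t^2=J(N/J)^{q/2}\lambda^{2-q/2}+N\eta\tau^{4-q}.\tag{3}$$

The **multiscale test** rejects if $\hat U>L^4t$ for some level with $J\le n^2$ and some integer powers of two $\lambda,\tau$ satisfying $N/J\le\lambda\le\tau^2\le n^4$. It uses $s$ only through the polynomial degree.

### 3.4. Dealing with the Estimation Effects

Both tests keep their size when $\mathbb Em(X)^2\le K^2/n$, by Theorem 1 and Theorem 2 below. This absorbs parameter estimation.

**Corollary 1.** Suppose $\mathbb E|Y-\mathcal M_\theta(X)|^q\le1$ for all $\theta\in\Theta$. Let $\hat\theta\in\Theta$ be computed from an independent sample. Suppose that, under the null,
$$\mathbb P\big(n\|\mathcal M_{\hat\theta}-\mathcal M_{\theta_0}\|_{L^2(\mathbb P_X)}^2>K^2\big)\le\alpha.$$
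Applied to $Y-\mathcal M_{\hat\theta}(X)$ in the setting of its theorem, each test has size at most $2\alpha$. It has power at least $1-\alpha$ if $Y-\mathcal M_\theta(X)$ satisfies that theorem's power conditions for every $\theta$.

*Proof:* Condition on $\hat\theta$ and apply Theorem 1 or Theorem 2. □

## 4. Asymptotic Results

### 4.1. Hölder Alternatives

Put $u=d/s$ and
$$\kappa_1=2+\frac u2,\qquad\kappa_2=2+\frac{4u}{q(2+u)},\qquad\kappa_3=\frac q{q-1}+\frac{2u}3,\qquad\kappa_4=\frac{3q}{2(q-1)}+\frac u2.$$

**Theorem 2 (Minimax Rates in the Hölder Problem).** Under Assumption 1, let
$$\kappa^\Sigma=\max(\kappa_1,\kappa_2),\qquad\kappa^*=\max\{\kappa_1,\kappa_2,\min(\kappa_3,\kappa_4)\}.$$
For all large $n$, with constants depending on $s,d,q,\alpha$,
$$cn^{-1/\kappa^*}\le\rho_n^*\le L^Cn^{-1/\kappa^*},\qquad cn^{-1/\kappa^\Sigma}\le\rho_n^\Sigma\le L^Cn^{-1/\kappa^\Sigma}.$$
The multiscale test attains the upper bound on $\rho_n^*$. For each fixed $K$ and large $n$, it rejects with probability at most $\alpha$ whenever $\|m\|_2^2\le K^2/n$.

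*Proof:* See Sections A.2 and A.3. □

*Remark.* The exponent $\kappa_1$ is Ingster's. The exponent $\kappa_2$ comes from one bump placed where the variance is large. The exponents $\kappa_3$ and $\kappa_4$ arise only when $\Sigma$ is unknown. In those cases rare large errors carry the deviation, and their sign agreements are masked by noisy regions that the sample cannot locate.

*Remark.* For $q<4$ we have $\kappa_4>\kappa_1$. The two inequalities in (1) are equivalent to $\kappa_2\le\kappa_1$ and $\kappa_3\le\kappa_1$. For $q=4$, $\kappa^*=\kappa_1$ for all $s$ and $d$.

### 4.2. Arbitrary Covariate Distributions

> **Assumption 2.** The covariate space is $\mathbb R^d$, $k(x,x)=1$, and $\sup_{\|x-y\|\ge z}|k(x,y)|\to0$ as $z\to\infty$.

The Gaussian and inverse multiquadric kernels satisfy this assumption.

**Theorem 3 (Minimax Rates in the Kernel Problem).** Under Assumptions 1 and 2, for all large $n$ and $1\le R\le n^{1-1/q}$,
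$$cL^{-46}\big(\sqrt{R/n}+Rn^{1/q-1}\big)\le\rho_n^*\le C\big(\sqrt{R/n}+Rn^{1/q-1}\big),$$
$$c\sqrt{R/n}\le\rho_n^\Sigma\le C\sqrt{R/n}.$$
The constants depend only on $\alpha$.

*Proof:* See Section A.4. □

*Remark.* Winsorized KFDA matches the known-$\Sigma$ rate as long as $\gamma=R^{-2}\ge n^{4/q-2}$. If $R^{-2}$ is smaller than this by a power of $n$, no test matches it.

### 4.3. Tests That Ignore the Covariance Operator

**Theorem 4.** Under Assumption 1, let $\alpha$ be below a certain absolute constant and let $n$ be large.

(i) In the Hölder problem with $u(q-2)\le2q$, we have $\rho_n^Q\ge L^{-3}n^{-1/\kappa^Q}$, where $\kappa^Q=2+2u/q$.

(ii) In the kernel problem under Assumption 2 with $R^2\le n$, we have $\rho_n^Q\ge L^{-3}R^{2/q}n^{-1/2}$.

*Proof:* See Section A.5. □

For $q<4$, the bound in (i) is polynomially larger than $\rho_n^*$. Indeed, $\kappa^Q$ exceeds $\kappa_1$ and $\kappa_2$. Also,
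$$\kappa^Q-\kappa_3=\frac{q-2}{q-1}-\frac{2u(q-3)}{3q}.$$
This is positive for $q\le3$. For $3<q<4$ it is at least $q(4-q)/\{3(q-1)(q-2)\}>0$.

The table gives examples in which all three rates differ. Logarithms are omitted.

| Problem | $\Sigma$ known | $\Sigma$ unknown | Lower bound for tests (2) |
|---|---|---|---|
| Hölder, $q=2$, $d=2s$ | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-1/4}$ |
| Hölder, $q=3$, $d=6s$ | $n^{-1/5}$ | $n^{-2/11}$ | $n^{-1/6}$ |
| Kernel, $q=3$, $R=n^{2/5}$ | $n^{-9/30}$ | $n^{-8/30}$ | $n^{-7/30}$ |

## 5. Discussion

### 5.1. Minimax Specification Tests

The rate $n^{-2s/(4s+d)}$ and the random-sign lower bound are due to Ingster; see Ingster and Suslina (2003). Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002) develop the regression theory with at least four moments. Chhor et al. (2022) treat Gaussian sequences with known unequal variances. Li et al. (2023) obtain testing rates for change points with heavy-tailed noise.

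To our knowledge, the exponents $\kappa_3$ and $\kappa_4$ for $q<4$ are new. They contrast with parametric estimation under a fixed distribution, where one can adapt to heteroskedasticity of unknown form at no first-order cost (Robinson, 1987).

### 5.2. Regularized Kernel Tests

KFDA testing originates with Harchaoui et al. (2008). Balasubramanian et al. (2021) and Hagrass et al. (2024) prove optimality of regularized kernel tests for distributions. The latter estimate the covariance on a separate subsample, as we do.

The closest regression result is Sang et al. (2026). They regularize by an operator built from covariates and assume bounded conditional fourth moments. With the null parameter known, their test has the form (2), so Theorem 4 applies to it.

Lemma 1 below is a two-observation version of an exchangeability argument of Mourtada and Rosasco (2022). Testing with a bounded discriminant learned on a separate sample is related to Gerber et al. (2023).

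### 5.3. Lower-Bound Constructions

Masking light cells by heavy ones is an idea from closeness testing of discrete distributions (Valiant, 2011; Chan et al., 2014). In Section A.3 the design is known, and the conditional variance supplies the heavy cells.

Theorem 3 needs a different construction. Bahadur and Savage (1956) hide one mean behind a rare large observation. Lemma 3 hides many small means by passing their sum of squares through successively larger error sizes. It uses polynomial duality, as do Lepski et al. (1999) and Kania et al. (2025).

### 5.4. Limitations

The exact logarithmic factors are not determined. The upper bound in Theorem 2 uses the uniform design, and the lower bound in Theorem 3 uses widely spaced covariate values. The critical values are conservative and require the moment bound, so the tests are not pivotal. Theorem 4 does not cover maxima of several quadratic forms.

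## 6. Conclusion

With fewer than four moments, the covariance operator can change the rate at which misspecification is detected. In both problems studied here, Winsorized Fisher weighting attains the best feasible rate up to logarithms. In the ranges identified above, that rate is polynomially faster than covariate-weighted quadratic tests allow, and polynomially slower than the rate with a known covariance operator.

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, 24, 246–262.

Bahadur, R. R., & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

Balasubramanian, K., Li, T., & Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *Journal of Machine Learning Research*, 22(1), 1–45.

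Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20, 105–134.

Chan, S.-O., Diakonikolas, I., Valiant, G., & Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Symposium on Discrete Algorithms*, 1193–1203.

Chhor, J., Mukherjee, R., & Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: Sharp minimax rates. arXiv:2211.08580.

Gerber, P. R., Han, Y., & Polyanskiy, Y. (2023). Minimax optimal testing by classification. *Conference on Learning Theory*.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, 18, 1139–1171.

Hagrass, O., Sriperumbudur, B. K., & Li, B. (2024). Spectral regularized kernel two-sample tests. *Annals of Statistics*, 52, 1076–1101.

Harchaoui, Z., Bach, F., & Moulines, E. (2008). Testing for homogeneity with kernel Fisher discriminant analysis. arXiv:0804.1026.

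Horowitz, J. L., & Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica*, 69, 599–631.

Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kania, L., Manole, T., Wasserman, L., & Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Li, M., Chen, Y., Wang, T., & Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.

Li, Y., & Song, X. (n.d.). *Testing regression models with kernel Fisher discriminant analysis*. Working paper.

Mourtada, J., & Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 1055–1063.

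O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55, 875–891.

Sang, S., Lin, S.-B., & Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40, 1927–1968.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, 75, 263–289.

## Appendix A. Proofs

All stochastic orders are uniform over the distributions under consideration.

### A.1 Proof of Theorem 1

Write $\phi=k(X,\cdot)$, $A=(\hat\Sigma+\gamma I)^{-1}$, $\|f\|_A^2=\langle f,Af\rangle$ and $t=R+R^2N^{2/q-1}$.

Put $B=(4N/\alpha)^{1/q}$ and $\bar\varepsilon=\varepsilon1\{|\varepsilon|\le B\}$. Let $\bar T$ be the statistic with $\bar\varepsilon$ in place of $\varepsilon$ in $I_1\cup I_2$. Since $\mathbb P(\bar T\ne\hat T)\le\alpha/2$, it suffices to bound each error probability of $\bar T$ by $\alpha/2$.

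Let $g=1+\bar\varepsilon^2$. For two new independent observations, define
$$V^2=\mathbb E[gg'\langle\phi,A\phi'\rangle^2\mid I_3].$$
We have $g^2/\omega\le g+g^2/(N\gamma)$ and $\mathbb Eg^2\le4B^{4-q}$. Lemma 1 therefore gives $\mathbb EV^2\le Ct^2$.

Condition on $I_3$. Put $\bar\mu=\mathbb E\bar\varepsilon\phi$, and let $\Gamma$ be the centered covariance of $A^{1/2}\bar\varepsilon\phi$. It is dominated by the uncentered covariance, so $\|\Gamma\|_{HS}\le V$. Thus $\bar T$ has mean $Q=N\|\bar\mu\|_A^2$ and variance
$$\|\Gamma\|_{HS}^2+2N\langle A^{1/2}\bar\mu,\Gamma A^{1/2}\bar\mu\rangle\le V^2+2QV.\tag{4}$$
The truncation bias satisfies
$$N\|\bar\mu-\mu\|_A^2\le NR^2B^{2-2q}\le t.\tag{5}$$

Suppose $\mathbb Em^2\le K^2/n$. Since $g\ge1$, the Cauchy–Schwarz inequality gives
$$N\|\mu\|_A^2=N\,\mathbb E[m(X)m(X')\langle\phi,A\phi'\rangle\mid I_3]\le K^2V.$$
By (4) and (5), $\bar T=O_p(t)$. This determines $C_1$.

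Under the alternative, choose an admissible $f$ with $\langle\mu,f\rangle\ge\Delta_R/2$. Then $\mathbb E\langle f,A^{-1}f\rangle\le2+\gamma R^2=3$, and
$$\|\mu\|_A^2\ge\langle\mu,f\rangle^2/\langle f,A^{-1}f\rangle.$$
For large $C_2$, Markov's inequality and (5) give $Q\ge cC_2^2t$ and $V\le Ct$ with probability at least $1-\alpha/4$. Chebyshev's inequality and (4) complete the proof. □

### A.2 Proof of Theorem 2: Upper Bounds

Fix one of the $O(L^3)$ triples $(l,\lambda,\tau)$. Define
$$a_j=\mathbb ES_j,\quad a=\max_j|a_j|,\quad D=\sum_ja_j^2,\quad Q=\sum_jW_ja_j^2,\quad M_j=\mathbb E\hat M_j\le N/J.$$
Split $v_j=N\mathbb E(\varepsilon^2e_j^2)$ into $v_{j1}+v_{j2}+v_{j3}$, according to whether $\varepsilon^2\le\lambda$, $\lambda<\varepsilon^2\le\tau^2$ or $\varepsilon^2>\tau^2$. Put $\bar v_j=v_{j1}+v_{j2}$.

**Step 1: Variance.** Each $\hat M_j$ is a sum of independent variables in $[0,1]$, so $\mathbb P(\hat M_j<M_j/2)\le e^{-M_j/8}$. Hence, with probability tending to one, $W_jM_j\le CL$ for all $j$ and all triples. Condition on $I_3$ in this event. Since $W_j\le1$ and $\bar v_j\le\tau^2M_j$,
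$$W_j^2M_j\le CL\eta,\qquad W_j^2\bar v_j\le CL\eta\tau^2.\tag{6}$$

Jensen's inequality, $\mathbb Ee_j^2\le1/J$ and $\sum_je_j^2\le1$ give
$$\sum_jv_j^{q/2}\le J(N/J)^{q/2}.\tag{7}$$
Moreover,
$$W_jv_{j1}\le\min(v_j,CL\lambda),\qquad v_{j2}^2\le M_jN\,\mathbb E(\varepsilon^4e_j^2;\,|\varepsilon|\le\tau).$$
Combining these with (6) and (7),
$$\sum_jW_j^2\bar v_j^2\le CLt^2.\tag{8}$$

The variable $F_j$ vanishes unless an observation in $I_2$ falls in the support of $e_j$. Thus
$$\mathbb EF_j^2\le\min\{W_j^2(a_j^2+v_j),\ C\eta L^4\tau^2\}.$$
Multiply the first bound by $\bar v_j$ and the second by $v_{j3}$. Since $\sum_jv_{j3}\le N\tau^{2-q}$, (6) and (8) bound $\mathbb E\sum_jv_jF_j^2$. By the bounded overlap of the supports,
$$\mathbb E\Big(\hat U-\sum_ja_jF_j\Big)^2\le C\,\mathbb E\sum_jv_jF_j^2\le C(L^4t^2+LtQ).\tag{9}$$

**Step 2: Size.** If $\|m\|_2^2\le K^2/n$, then $Q\le D\le K^2N/J$. Also $t\ge N/\sqrt J$, because $\lambda\ge N/J$. Therefore
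$$\mathbb E\Big(\sum_ja_jF_j\Big)^2\le D(D+N)\le Ct^2,$$
and $\mathbb E\hat U^2\le CL^4t^2$. A union bound shows that the rejection probability tends to zero.

**Step 3: Signal.** Suppose $D>0$, and put $\xi=\max(1,a\sqrt{J/D})$. Assume
$$\lambda\ge(N/J)\xi^{4/q},\qquad\tau\ge a.$$
The function $h=\sum_ja_j^2e_j^2$ satisfies $h\le a^2$ and $\mathbb Eh\le D/J$. Hölder's inequality gives
$$\sum_ja_j^2v_j=N\mathbb E(\varepsilon^2h)\le Na^{4/q}(D/J)^{1-2/q}\le\lambda D.\tag{10}$$
Hence $\mathbb E\sum_ja_j^2\hat M_j\le D$, unconditionally. By Cauchy–Schwarz, $Q\ge D^2/(D+\sum_ja_j^2\hat M_j)$. So $Q\ge D/\sqrt L$ with probability tending to one.

Write $S_j'=a_j+G_j+G_j'$, where $G_j$ and $G_j'$ are the centered sums from $|\varepsilon|\le\tau$ and $|\varepsilon|>\tau$. By (6) and Bernstein's inequality, $\max_j|W_jG_j|\le L^2\tau/2$ except with probability $Cn^2e^{-cL^2}$. On this event, clipping leaves $W_j(a_j+G_j)$ unchanged, so
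$$|F_j-W_j(a_j+G_j)|\le|G_j'|.$$
Assumption 1 and (8) give, respectively,
$$\mathbb E\sum_j|a_jG_j'|\le CaN\tau^{1-q},\qquad\operatorname{Var}\Big(\sum_ja_jW_jG_j\Big)\le CLtQ.$$
Together with (9), this yields
$$\hat U=Q+O_p\big(L^2t+\sqrt{LtQ}+aN\tau^{1-q}\big).$$

Choose $\lambda$ as the smallest power of two satisfying its requirement. Choose $\tau$ as the smallest power of two that is at least
$$\max\{\sqrt\lambda,\ a,\ \tau_*\},\qquad\tau_*=(L^{11}aN/D)^{1/(q-1)}.$$
Then $aN\tau^{1-q}\le D/L^{11}$. The test therefore rejects with probability tending to one if $D\ge L^5t$.

**Step 4: Conditions at one level.** Let $r$ be the $L^2$ norm of the projection of $m$ at this level, so $D=N^2r^2/(C_0J)$. The first term of $t^2$ has order $N^2\xi^{8/q-2}/J$. The second term depends on which quantity determines $\tau$.

- If it is $\sqrt\lambda$, the second term is at most a constant times the first, since $N\eta\le J(N/J)^{q/2}$.
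- If it is $a$, then $a\ge\tau_*$ gives $Na^{4-q}\le Da^2/L^{11}\le D^2/L^{11}$.
- If it is $\tau_*$, we use $aN/D\le C\xi/r$.

It follows that $D\ge L^5t$ holds if
$$N\ge L^Cr^{-2}J^{1/2}\xi^{4/q-1},\tag{11}$$
$$N^3\ge L^C\eta J^2r^{-3q/(q-1)}\xi^{(4-q)/(q-1)}.\tag{12}$$

**Step 5: Smoothness.** For $l\ge1$, each $\psi_j$ is orthogonal to polynomials of degree below $\lceil s\rceil$. Taylor's theorem gives $|\langle m,\psi_j\rangle|\le CJ^{-1/u-1/2}$, and this also holds at level zero. Consequently,
$$\xi^2\le J\le C(\xi r)^{-u},\qquad1\le\xi\le Cr^{-z},\qquad z=\frac u{2+u}.$$
Substitute the upper bound on $J$ into (11) and (12). The right sides become powers of $\xi$, so it suffices to check $\xi=1$ and $\xi=r^{-z}$. Up to logarithms, (11) then requires $N\ge r^{-\kappa_1}$ and $N\ge r^{-\kappa_2}$.

Using $\eta\le1$, condition (12) requires $N\ge r^{-\kappa_3}$ and $N\ge r^{-q(1+z)/(q-1)}$. The latter is redundant, because $r\le1$ and
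$$\kappa_2-\frac{q(1+z)}{q-1}=\frac{(q-2)\{q-z(q-2)\}}{q(q-1)}\ge0.$$
If $\kappa_4<\kappa_3$, then $u>3q/(q-1)$, and we use $\eta\le N/J$ instead. The power of $\xi$ is then negative, and (12) requires only $N\ge r^{-\kappa_4}$. In all cases, $N\ge L^Cr^{-\kappa^*}$ suffices.

Now let $\|m\|_2\ge L^{C'}n^{-1/\kappa^*}$ with $C'$ large. Levels with $J>n^2$ carry total norm at most $Cn^{-2/u}$, which is negligible. One of the remaining $O(L)$ levels therefore has $r\ge c\|m\|_2/\sqrt L$, and it satisfies the condition. Its $\lambda$ and $\tau$ belong to the grid, since $\lambda\le2N$, $a\le N$, $\xi\le n$ and $r\ge n^{-1/2}$.

**Step 6: Known $\Sigma$.** Take $W_j=(1+v_j/\lambda)^{-1}$, omit clipping, and keep only the first term of $t^2$. By (7), $\sum_jW_j^2v_j^2\le t^2$. The statistic has mean $Q$ and variance at most $C(t^2+tQ)$. By (10), $Q\ge D/2$. Only (11) is needed, which gives $\kappa^\Sigma$. □

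### A.3 Proof of Theorem 2: Lower Bounds

Partition $[0,1]^d$ into $J$ equal cubes. Let $\varphi_j$ be rescaled copies of a fixed nonzero smooth function with values in $[0,1]$, supported inside the unit cube. For $\delta=c_0J^{-1/u}$ with $c_0$ small, every function $\delta\sum_js_j\varphi_j$ with $|s_j|\le1$ lies in the Hölder ball.

**The exponent $\kappa_1$.** Let $\varepsilon=\pm1$, with conditional mean zero or $m=\delta\sum_js_j\varphi_j$, where the $s_j$ are independent fair signs. If $m'$ is an independent copy of $m$, the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E(1+\langle m,m'\rangle)^n\le\exp(n^2\delta^4/J).\tag{13}$$
It is small when $n\le c\delta^{-\kappa_1}$, and $\|m\|_2\asymp\delta$.

**The exponent $\kappa_2$.** Let $\varepsilon=\pm J^{1/q}$ on the first cube and $\varepsilon=0$ elsewhere, with conditional mean zero or $m=\delta\varphi_1$. Then $r^2:=\|m\|_2^2\asymp J^{-(2+u)/u}$, and $1+\chi^2\le\exp(nr^2J^{-2/q})$. The divergence is small when $n\le cr^{-\kappa_2}$.

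In both constructions the hypotheses share the law of $(X,|\varepsilon|)$. They therefore bound $\rho_n^\Sigma$ as well as $\rho_n^*$.

**The exponent $\min(\kappa_3,\kappa_4)$.** Put
$$\tau=\delta^{-1/(q-1)},\qquad\pi=\tau^{-q},\qquad\bar\pi=\min(1/2,J/n).$$
Choose $J$ so that $\delta$ is of the order of a small multiple of $n^{-1/\min(\kappa_3,\kappa_4)}$. Then
$$(n\pi)^3\le cJ^2\min(1,n/J)\tag{14}$$
with $c$ as small as desired. In particular, $\pi\le\bar\pi$ for large $n$.

In cube $j$, let $|\varepsilon|=\tau$ with conditional probability $\pi_j\varphi_j(X)$, and let $\varepsilon=0$ otherwise. The cubes are assigned types independently.

- With probability $\vartheta=\pi/(100\bar\pi)$, a cube is *heavy*. It has $\pi_j=\bar\pi$ and independent fair signs under both hypotheses.
- Otherwise it is *light*, with $\pi_j=\pi/2$. Its signs are independent and fair under the null. Under the alternative they all equal one fair sign $s_j$.

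By Markov's inequality, there are at most $J\pi/(2\bar\pi)$ heavy cubes with probability at least $0.98$. On this event $\mathbb E|\varepsilon|^q\le1$ and at least half the cubes are light. The alternative then has $m=(\delta/2)\sum_{j\text{ light}}s_j\varphi_j$, so $\|m\|_2\ge c\delta$.

Take a Poisson sample of mean size $2n$, which makes the cubes independent. For one cube, let $P_0$, $P_1$ and $P_*$ be the light null, light alternative and heavy laws. Let $b$ and $\bar b$ be the expected numbers of nonzero residuals in a light and a heavy cube. Then
$$b\asymp n\pi/J,\qquad\bar b\asymp\min(1,n/J),\qquad b\le\bar b\le2,\qquad\vartheta=b/(50\bar b).$$

The laws $P_0$ and $P_1$ agree on configurations with at most one nonzero residual. On those with $h\ge2$ nonzero residuals, $|dP_1-dP_0|\le2^hdP_0$.

For Poisson processes with intensities $f_0$ and $f_*$, the second moment of the likelihood ratio is $\exp\int(f_0-f_*)^2/f_*$. The zero residuals therefore contribute a factor at most $\exp(4n\bar\pi^2/J)\le e^2$. Thus the chi-square divergence between the two mixtures for one cube is at most
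$$\frac1\vartheta\int\frac{(dP_1-dP_0)^2}{dP_*}\le\frac C\vartheta\sum_{h\ge2}\frac{(4b^2/\bar b)^h}{h!}\le\frac{Cb^3}{\bar b}.$$
By (14), $J$ times this bound is as small as desired. Lemma 2 completes the proof. □

### A.4 Proof of Theorem 3

**Upper bounds.** Theorem 1 bounds $\rho_n^*$. If $\Sigma$ is known, use $A=(\Sigma+\gamma I)^{-1}$ without truncation. Then (4) holds with
$$V^2=\operatorname{Tr}\{(A\Sigma)^2\}\le\operatorname{Tr}(\Sigma)/\gamma\le R^2.$$
Also $\|\mu\|_A^2\ge\Delta_R^2/2$. Chebyshev's inequality bounds $\rho_n^\Sigma$.

**Separated points.** Let $J=\lfloor R^2\rfloor$. Choose $x_1,\dots,x_J$ so far apart that, at every $x$, all but at most one of the values $|k(x_j,x)|$ are below $1/(2J)$. For any signs $s_j$, the function $f=\frac12\sum_js_jk(x_j,\cdot)$ satisfies
$$\|f\|_\infty\le1,\qquad\|f\|_{\mathcal H}^2\le J,\qquad s_jf(x_j)\ge1/4.$$
Whenever $X$ is supported on these points, it follows that
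$$\Delta_R\ge\tfrac14\mathbb E|m(X)|.\tag{15}$$

Take $X$ uniform on the points, $\varepsilon=\pm1$ and $m(x_j)=s_j\delta$. Inequality (13) gives $\rho_n^*\ge\rho_n^\Sigma\ge c\sqrt{R/n}$. This proves the theorem when $R<L$, since then $Rn^{1/q-1}\le\sqrt L\sqrt{R/n}$.

**Unknown $\Sigma$ and $R\ge L$.** Apply Lemma 3 with $\tau=n^{1/q}$ and $b=\tau/(RL^{45})$. Under hypothesis $i$, draw $\nu_1,\dots,\nu_J$ independently from $\Pi_i$. Form the intensity
$$\Gamma_i=\sum_j\delta_{x_j}\otimes\nu_j+2n\,\delta_{(x_1,0)},$$
where $\delta_x$ denotes a point mass. The two mixed Poisson processes have total variation distance at most $CJb^2/\tau^2=o(1)$.

Since $R\tau\le n$,
$$\mathbb E\sum_jc_q(\nu_j)\le CJL^{44}(b+b^2\tau^{q-2})\le Cn/L.$$
So $\sum_jc_q(\nu_j)\le n$ with probability tending to one. Each $\nu_j$ is supported on $|y|\ge1$, so the total mass of $\Gamma_i$ then lies in $[2n,3n]$. Its normalization satisfies Assumption 1.

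The normalization of $\Gamma_0$ has $m=0$. Under $\Pi_1$, because $J\ge L^2$, at least $cJ/L$ of the $\nu_j$ have $a(\nu_j)=b$ with probability tending to one. By (15),
$$\Delta_R\ge cJb/(Ln)\ge cL^{-46}Rn^{1/q-1}.$$
Lemma 2 completes the proof. □

### A.5 Proof of Theorem 4

Use $J\le n$ equally likely cells. For (i), take the cubes and bumps of Section A.3 with $J\asymp n^{u/\kappa^Q}$. The condition on $u$ permits $J\le n$. For (ii), take the points of Section A.4 and let $\varphi_j$ be their indicators.

Draw independent uniform variables $U_j$ on $(0,1)$ and independent fair signs $s_j$. In cell $j$, let $\varepsilon=\pm\sigma_j$, where $\sigma_j=(L^2U_j)^{-1/q}$. The conditional mean is zero under the null. Under the alternative it is
$$m=\delta\sum_js_j\varphi_j,\qquad\delta^2=J^{2/q}/(nL^5).$$
For large $n$ we have $|m|\le\sigma_j/2$, and $m$ has the smoothness and separation required in the theorem.

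We have $\mathbb P(\min_jU_j<n^{-2})\le1/n$ and $\mathbb E(U_j^{-1};U_j\ge n^{-2})\le2L$. Hence Assumption 1 holds with probability tending to one. With probability tending to one, every cell also contains at most $CLn/J$ observations.

Symmetrize $w$ and absorb its diagonal into $\hat c$. Let $Z$ be the remaining quadratic form, and put $v^2=\sum_{i\ne i'}w_{ii'}^2\varepsilon_i^2\varepsilon_{i'}^2$. Let $\beta_j$ be the Frobenius norm of the block of $w$ within cell $j$. Then
$$v\ge L^{-2}\|w\|_F,\qquad v\ge L^{-2}\max_jU_j^{-2/q}\beta_j.$$
The weights are independent of the $U_j$. Thus, when $\beta\ne0$,
$$\mathbb P\Big(\max_jU_j^{-2/q}\beta_j\le\|\beta\|_{q/2}/L\ \Big|\ \beta\Big)\le\exp(-L^{q/2}).$$
So $\|\beta\|_1+\|w\|_F\le CL^3J^{1-2/q}v$ with probability tending to one.

Let $\boldsymbol m=(m(X_i))_i$. Bound the diagonal blocks absolutely and the other blocks in mean square over the signs $s_j$. On the preceding events,
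$$\mathbb E_s|\boldsymbol m^\top w\boldsymbol m|\le C\delta^2\frac{Ln}J\big(\|\beta\|_1+\|w\|_F\big)\le Cv/L.\tag{16}$$

Now condition on everything except the signs of the residuals. Under either hypothesis, $Z_0=Z-\mathbb EZ$ is a polynomial of degree at most two in independent two-point variables, each with atoms of probability at least $1/4$. Its degree-two part shows that $\|Z_0\|_2\ge v$. Hypercontractivity gives $\|Z_0\|_4\le6\|Z_0\|_2$ for every such polynomial (O'Donnell, 2014, Theorem 10.21).

By Hölder's inequality, the positive and negative parts of $Z_0$ each have mean at least $\|Z_0\|_2/72$. The Paley–Zygmund inequality then gives
$$\mathbb P(Z_0\ge v/144)\ge p_0,\qquad\mathbb P(Z_0\le-v/144)\ge p_0,\qquad p_0=144^{-2}.$$

If $\hat c<0$, the conditional type I error is at least $p_0$. If $\hat c\ge0$, the conditional type II error is at least $p_0$ whenever $\boldsymbol m^\top w\boldsymbol m\le v/144$. By (16), this last event has probability tending to one.

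The conditioning variables determine $\hat c$ and have the same law under both hypotheses. The two worst-case errors therefore sum to at least $p_0-o(1)$. This is impossible if both are at most $\alpha<p_0/2$. □

## Appendix B. Some Useful Lemmas

### B.1 A Bound for the Estimated Covariance Operator

**Lemma 1.** Let $(g_i,\omega_i,\phi_i)$, $1\le i\le N+2$, be independent and identically distributed, with $g_i\ge0$, $0<\omega_i\le N\gamma$ and $\|\phi_i\|\le1$. Put
$$A=\Big(\frac1N\sum_{i=3}^{N+2}\omega_i\phi_i\otimes\phi_i+\gamma I\Big)^{-1}.$$
Then $\mathbb E[g_1g_2\langle\phi_1,A\phi_2\rangle^2]\le16\gamma^{-1}\mathbb E(g_1^2/\omega_1)$.

*Proof:* Put $\zeta_i=\sqrt{\omega_i}\phi_i$ and
$$H_{ij}=\Big\langle\zeta_i,\Big(\sum_{h=1}^{N+2}\zeta_h\otimes\zeta_h+N\gamma I\Big)^{-1}\zeta_j\Big\rangle.$$
The matrix $H$ is a positive semidefinite contraction. Hence $\sum_jH_{1j}^2\le H_{11}\le\omega_1/(N\gamma)$.

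Let $G=(\langle\zeta_i,A\zeta_j\rangle/N)_{i,j\le2}$. Its diagonal entries are at most one. By the Woodbury identity, the leading $2\times2$ block of $H$ is $G(I+G)^{-1}$. Thus $|G_{12}|=|H_{12}|\det(I+G)\le4|H_{12}|$.

Put $r_i=g_i/\omega_i$. Using $2r_1r_2\le r_1^2+r_2^2$ and exchangeability, the expectation in the lemma is
$$N^2\mathbb E(r_1r_2G_{12}^2)\le16N^2\mathbb E(r_1^2H_{12}^2)\le\frac{16N^2}{N+1}\mathbb E\Big(\frac{r_1^2\omega_1}{N\gamma}\Big).\qquad\square$$

### B.2 Results on Poisson Mixtures

**Lemma 2.** Let $\Gamma_0,\Gamma_1$ be random finite measures on the sample space, each of total mass at least $2n$. Suppose their normalizations belong to the null and the alternative, respectively, with probability at least $0.9$. Suppose the corresponding mixed Poisson processes have total variation distance at most $0.2$. Then, for large $n$, no test based on $n$ observations has both worst-case errors at most $1/4$.

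*Proof:* Each process has at least $n$ points with probability tending to one. Given the intensity, $n$ points chosen at random without replacement are independent draws from its normalization. A test with both errors at most $1/4$ would therefore give rejection probabilities differing by at least $0.3-o(1)$ under the two mixtures. □

For a finite measure $\nu$ with finite support in $\{|y|\ge1\}$, write
$$a(\nu)=\int y\,d\nu,\qquad c_q(\nu)=\int|y|^qd\nu.$$
Let $\Lambda_\nu$ be the law of the Poisson process with intensity $\nu$. The norm of a signed measure is its total variation norm.

**Lemma 3.** Let $L\ge10$ be an integer, $2\le q\le4$, $1\le\tau\le e^L$ and $0<b\le\tau$. There are finitely supported distributions $\Pi_0,\Pi_1$ on such measures with the following properties, where $C$ is absolute:

(i) $\Pi_0(a=0)=1$ and $\Pi_1(a=b)\ge1/(CL)$;

(ii) $\int c_q\,d\Pi_i\le CL^{44}(b+b^2\tau^{q-2})$ for $i=0,1$;

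(iii) $\big\|\int\Lambda_\nu\,d\Pi_0-\int\Lambda_\nu\,d\Pi_1\big\|\le Cb^2/\tau^2$.

*Proof:* Put $t=1/L$ and $\tau_i=L^{9i}\max(1,b)$. Let $h\le L$ be the largest index with $\tau_h\le\tau$.

A *word of level $i$* is a vector $x=(x_0,\dots,x_i)$ with $|x_j|\le\tau_j$. We identify it with the measure that puts mass $|x_j|/\tau_j$ at $\operatorname{sign}(x_j)\tau_j$ for each $j$. Writing $|x|=\sum_j|x_j|$, we have
$$a(x)=\sum_jx_j,\qquad|x|\le2\tau_i,\qquad c_q(x)\le|x|\tau_i^{q-1}.$$

**Step 1: Expanding one word.** Let $x$ have level $i$ and $a=a(x)>0$. The case $a<0$ is symmetric. Put $\sigma=\tau_{i+1}$ and $p(y)=\Lambda_{(x,-y)}$ for $0\le y\le\sigma$. Then $p(0)=\Lambda_x$. Differentiating the Poisson probabilities gives
$$\|p^{(j)}(y)\|\le(2/\sigma)^j.\tag{17}$$

Let $z=\sigma/L^7$, so that $2a\le tz$. Quadratic extrapolation to zero from the nodes $a$, $(1+t)a$ and $z$ reads
$$f(0)=w_0f(a)-w_1f((1+t)a)+w_2f(z)+\mathcal R(f),$$
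where
$$w_0=\frac{(1+t)z}{t(z-a)},\qquad w_1=\frac z{t\{z-(1+t)a\}},\qquad w_2=\frac{(1+t)a^2}{(z-a)\{z-(1+t)a\}}.$$
The weights are positive, $w_0,w_1\le2L$, and $w_0-w_1+w_2=1$. The remainder satisfies
$$|\mathcal R(f)|\le\tfrac16(1+t)a^2z\sup|f'''|.$$
By duality, this bound also holds for measure-valued $f$.

For a polynomial $f$ of degree at most $L$, Markov's polynomial inequality gives $\sup|f'|\le2L^2\sigma^{-1}\sup|f|$ on $[0,\sigma]$. Applying it three times shows that $\mathcal R$ has norm at most $2ta^2/\sigma^2$ on these polynomials.

The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence, on these polynomials, $\mathcal R(f)=\int f\,d\omega$ for a finitely supported signed measure $\omega$ on $[0,\sigma]$ with
$$\|\omega\|\le2ta^2/\sigma^2,\qquad\int d\omega=\mathcal R(1)=0.$$

Apply this representation to the degree-$L$ Taylor polynomial of $p$ at zero. By (17), the Taylor remainder $g$ satisfies $\|g\|+\sigma^3\|g'''\|\le C2^L/(L-2)!\le Ce^{-3L}$. Since $\sigma\ge1$,
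$$\Lambda_x=w_0p(a)-w_1p((1+t)a)+w_2p(z)+\int p\,d\omega+E_x,\qquad\|E_x\|\le Ca^2e^{-3L}.\tag{18}$$

Sort the words in (18) into three collections:

- The word $(x,-a)$ has mean zero. It goes to the *null* collection with weight $w_0$.
- The words with negative coefficients go to the *alternative* collection, with weights $w_1$ and $\omega^-$.
- The remaining words, with weights $w_2$ and $\omega^+$, are *pending*.

For a word $x'$ of level $i+1$, define $\Psi(x')=a(x')^2+L^{-15}\tau_{i+1}^2$. The weighted sum of $\Psi$ over the new pending words is at most
$$w_2(1+t)z^2+2\sigma^2\|\omega\|\le\Big\{\Big(\frac{1+t}{1-t}\Big)^2+4t\Big\}a^2\le(1+9t)a^2.\tag{19}$$

**Step 2: Iteration.** Start with the pending word $(b)$, of weight one. Expand each pending word of level below $h$ by (18), multiplying the new weights by its own. A pending word with mean zero goes directly to the null collection.

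Let $\mathcal P_i$ be the weight measure of the pending words of level $i$. Since $h\le L$, (19) gives
$$\int a^2d\mathcal P_i\le e^9b^2\quad(i\ge0),\qquad\|\mathcal P_i\|\le e^9L^{15}b^2/\tau_i^2\quad(i\ge1).\tag{20}$$

At level $h$, use instead
$$\Lambda_x=2p(a)-p(2a)+E_x.$$
By (17), $\|E_x\|\le4a^2/\tau_{h+1}^2\le4a^2/\tau^2$. The first word goes to the null collection and the second to the alternative collection. Nothing remains pending.

Let $\mathcal N$ and $\mathcal A$ be the final weight measures of the two collections. Summing the identities and using (20),
$$\Big\|\Lambda_{(b)}+\int\Lambda\,d\mathcal A-\int\Lambda\,d\mathcal N\Big\|\le Cb^2(Le^{-3L}+\tau^{-2})\le Cb^2/\tau^2.$$
Every expansion preserves total signed weight. Therefore
$$W:=\|\mathcal N\|=1+\|\mathcal A\|,\qquad1\le W\le2L\sum_i\|\mathcal P_i\|\le CL.$$
Set $\Pi_0=\mathcal N/W$ and $\Pi_1=(\delta_{(b)}+\mathcal A)/W$. This proves (i) and (iii).

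**Step 3: Moments.** Consider a pending word $x$ of level $i$ and unit weight. The words that it sends directly to $\mathcal N$ and $\mathcal A$ have weighted total $c_q$ at most
$$CL|x|\tau_{i+1}^{q-1}\le CL^{28}|x|\tau_i^{q-1}.$$
For the words weighted by $\omega^-$, this uses $\|\omega\|\sigma^q\le|a|\sigma^{q-1}$.

Level zero, including the word $(b)$ itself, thus contributes at most $CL^{28}(b+b^2\tau^{q-2})$. By (20), each level $1\le i\le h$ contributes at most
$$CL^{28}\|\mathcal P_i\|\tau_i^q\le CL^{43}b^2\tau^{q-2}.$$
Summing over at most $L$ such levels proves (ii). □
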